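\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\TR}{TR}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vecop}{vec}
\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\T}{\intercal}

\title{A Short Convergence Proof of Block-Randomized Stochastic Methods\\
for Tensor Ring Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-randomized stochastic gradient descent fits a tensor ring (TR)
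decomposition by updating one random core from a few random fibers. Yu, Li and
Zhou showed that, for bounded iterates and Robbins--Monro step sizes, the
expected squared norm of the gradient has lower limit zero. We give a short,
self-contained proof of this theorem: expand the squared residual after one
step, and observe that its expectation cannot become negative. The proof needs
no Lipschitz constants, convergent series or lemma on sequences, and the step
sizes need not be square summable. One inequality handles all four probability
distributions proposed for the method. Completing one more square gives the
descent estimate for the scaled method, which was previously derived only
approximately.

\medskip\noindent
\textbf{Keywords} Tensor ring decomposition $\cdot$ Stochastic gradient descent
$\cdot$ Importance sampling $\cdot$ Scaled gradient descent $\cdot$ Convergence
analysis

\smallskip\noindent
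\textbf{Mathematics Subject Classification} 15A69 $\cdot$ 68W20 $\cdot$ 90C52
\end{abstract}

\section{Introduction}

Tensor decompositions describe a multi-way array by a few small factors. In the
tensor ring (TR) decomposition of Zhao et al.\ \cite{zhao}, the factors are
$N\ge2$ \emph{cores} $\ten G_n\in\R^{R_n\times I_n\times R_{n+1}}$ with
\emph{TR-ranks} $R_1,\dots,R_N$ and $R_{N+1}=R_1$. With
$\mat G_n(i)=\ten G_n(:,i,:)$ and $\ten Y=(\ten G_1,\dots,\ten G_N)$, they
represent the tensor
\[
 \TR(\ten Y)(i_1,\dots,i_N)=\Trace\bigl(\mat G_1(i_1)\cdots\mat G_N(i_N)\bigr).
\]
Given data $\ten X\in\R^{I_1\times\dots\times I_N}$, one seeks to minimize
\begin{equation}\label{eq:f}
 f(\ten Y)=\tfrac12\|\TR(\ten Y)-\ten X\|^2 .
\end{equation}
Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm
and inner product.

For large tensors it pays to sample. Malik and Becker \cite{malik} sampled the
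least squares subproblems of \eqref{eq:f} by leverage scores. For
CANDECOMP/PARAFAC decomposition, Fu et al.\ \cite{fu} introduced a
block-randomized stochastic gradient descent (BRSGD), to which Yu and Li
\cite{yuli} added importance sampling. Yu, Li and Zhou \cite{ylz} then developed
TR-BRSGD and its preconditioned variant TR-ScaledBRSGD. Their main result
\cite[Theorem 3.1]{ylz} is that TR-BRSGD satisfies
$\liminf_t\E\|\nabla f(\ten Y^t)\|^2=0$ if the iterates are bounded and the step
sizes obey $\sum_t\alpha^t=\infty$ and $\sum_t(\alpha^t)^2<\infty$. They also
give a counterpart for the scaled method \cite[Theorem 3.3]{ylz}.

The closest precursor of this result is \cite[Proposition 1]{fu}, and both
belong to the standard theory of nonconvex stochastic gradient descent; see,
e.g., \cite{ghadimi,bottou}, and \cite{wang} for preconditioned steps. The
standard proof, which is the simplest earlier one known to us, bounds $f$ by a
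quadratic through a Lipschitz constant, sums the resulting inequalities, and
extracts the lower limit from a bound on
$\sum_t\alpha^t\E\|\nabla f(\ten Y^t)\|^2$. In \cite{ylz} it is preceded by a
finite-sum reformulation and finished by a quoted lemma on sequences. It also
uses a uniform bound on the stochastic gradient, which a bound on the cores does
not supply under importance sampling. The scaled case takes two further lemmas
and a truncated Neumann series.

In this paper, we keep $f$ as the Lyapunov function but work with the residual,
which is affine in the core being updated. The change of $f$ is then given by an
identity, and the theorem follows from the sign of its expectation. The same
identity serves for the scaled method. The individual tools are classical.
Expanding a squared error goes back to Robbins and Monro \cite{rm}, the moment
computation is that of randomized matrix multiplication \cite{dkm}, and the
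square completed in the scaled case is a proof of the matrix Jensen inequality
of Groves and Rothenberg \cite{groves}. For globally smooth objectives with
bounded variance, it can already be deduced from \cite[Theorem 2.1]{ghadimi}
that square summability is dispensable. None of these results is assumed below.

Section~\ref{sec:pre} fixes the notation and recalls the method.
Section~\ref{sec:main} states the results, and Section~\ref{sec:end} concludes.
The proofs are in the Appendix, where \ref{app:sample} and \ref{app:main} form
the entire proof of the main theorem.

\section{Preliminaries}\label{sec:pre}

We begin by writing $f$ as a function of one core.

\begin{definition}[Subchain Vectors and Residuals]
Fix a mode $n$, and let $\mat G_{n(2)}$ be the matrix with $i$-th row
$\vecop(\mat G_n(i))^\T$. For each of the $J_n=\prod_{k\ne n}I_k$ multi-indices
$j=(i_k)_{k\ne n}$, let $\bm x_j\in\R^{I_n}$ be the corresponding mode-$n$ fiber
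of $\ten X$, and put
\[
 \bm a_j=\vecop\bigl((\mat G_{n+1}(i_{n+1})\cdots\mat G_N(i_N)\,
 \mat G_1(i_1)\cdots\mat G_{n-1}(i_{n-1}))^\T\bigr),\qquad
 \bm r_j=\mat G_{n(2)}\bm a_j-\bm x_j .
\]
Let $\mat A_n$ have the rows $\bm a_j^\T$, let $\mat R_n$ have the columns
$\bm r_j$, and set $w_j=\|\bm r_j\bm a_j^\T\|=\|\bm r_j\|\,\|\bm a_j\|$.
\end{definition}

Since $\Trace(\mat U\mat V)=\vecop(\mat U)^\T\vecop(\mat V^\T)$, the $\bm r_j$
are the mode-$n$ fibers of $\TR(\ten Y)-\ten X$. The matrix $\mat A_n$ does not
involve the $n$-th core. Hence $f$ and its gradient with respect to
$\mat G_{n(2)}$ are
\begin{equation}\label{eq:grad}
 f=\tfrac12\|\mat R_n\|^2,\qquad
 \nabla_nf=\mat R_n\mat A_n=\sum_j\bm r_j\bm a_j^\T .
\end{equation}

Next, we recall the method and its sampling rules.

\begin{definition}[TR-BRSGD \cite{ylz}]\label{def:alg}
Fix initial cores $\ten Y^0$, step sizes $\alpha^t\ge0$, and a batch size
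$m=m_n$ for each mode. At step $t$, choose a mode $n$ uniformly, draw
$j_1,\dots,j_m$ independently from a probability distribution $(q_j)$, and set
\begin{equation}\label{eq:step}
 \mat G_{n(2)}^{t+1}=\mat G_{n(2)}^t-\alpha^t\g,\qquad
 \g=\frac1{mJ_n}\sum_{s=1}^m\frac{\bm r_{j_s}\bm a_{j_s}^\T}{q_{j_s}},
\end{equation}
where $\g$ is evaluated at $\ten Y^t$. The other cores stay unchanged.
\end{definition}

\begin{definition}[Four Probability Distributions \cite{ylz}]\label{def:q}
The distribution $(q_j)$ is given by one of the following rules, applied to the
current cores.
\begin{itemize}
\item[(F)] \emph{Fixed}: the $q_j$ are positive and do not depend on $t$. This
includes uniform sampling.
\item[(E)] \emph{Euclidean-based}: $q_j=\prod_{k\ne n}p_k(i_k)$ with
$p_k(i)=\|\mat G_k(i)\|^2/\|\ten G_k\|^2$.
\item[(L)] \emph{Leverage-based}: $q_j=\prod_{k\ne n}p_k(i_k)$ with
$p_k(i)=\|\mat Q_k(i,:)\|^2/\rank(\mat G_{k(2)})$, where the columns of
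$\mat Q_k$ are an orthonormal basis of the range of $\mat G_{k(2)}$.
\item[(O)] \emph{Optimal}: $q_j=w_j/\sum_iw_i$.
\end{itemize}
If a denominator vanishes, then all $w_j$ are zero, and we take $(q_j)$ uniform.
\end{definition}

As in the proofs of \cite{ylz}, the iterates are called \emph{bounded} if there
is a constant $B$ such that $\|\ten G_n^t\|\le B$ almost surely for all $n$ and
$t$. Then $\mat A_n$, $\mat R_n$ and $w_j$ are bounded too. The letters $c,C$
denote positive constants that depend neither on $t$ nor on the random draws,
and may change from line to line.

\section{Convergence Results}\label{sec:main}

\subsection{BRSGD for TR decomposition}

We need only one property of the sampling rules.

\begin{lemma}[Sampling Inequality]\label{lem:sample}
If the iterates are bounded, then each rule in Definition~\ref{def:q} satisfies
$w_j^2\le Cq_j$ for all $j$.
\end{lemma}

With this inequality we obtain the main theorem.

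\begin{theorem}\label{thm:main}
Let $\alpha^t\to0$ and $\sum_t\alpha^t=\infty$. If the iterates of TR-BRSGD are
bounded, then
\[
 \liminf_{t\to\infty}\E\|\nabla f(\ten Y^t)\|^2=0 .
\]
\end{theorem}

\begin{remark}
Square summable step sizes tend to zero, so Theorem~\ref{thm:main} contains
\cite[Theorem 3.1]{ylz}. It also allows, e.g., $\alpha^t=(t+1)^{-1/2}$. We have
kept the normalization of \cite[(3.2)]{ylz}, under which $\g$ has mean
$\nabla_nf/J_n$. For the unbiased estimate $J_n\g$, only the constants in the
proof change.
\end{remark}

\subsection{Role of the probability distributions}

The proof of Theorem~\ref{thm:main} applies to any rule with $w_j^2\le Cq_j$.
The uniform bound on $\|\g\|$ used in \cite{ylz} amounts to the stronger
condition $w_j\le Cq_j$, which fails on bounded sets of cores under (E) and (L).
For example, take $N=2$, $R_1=R_2=1$, the $2\times2$ all-ones matrix as data,
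and the cores $(1,1)^\T$ and $(1,\varepsilon)^\T$ with $0<\varepsilon<1$. For
$n=1$, both rules give $q_2=\varepsilon^2/(1+\varepsilon^2)$, whereas
$w_2=\sqrt2\,\varepsilon(1-\varepsilon)$. Thus $w_2/q_2\to\infty$ as
$\varepsilon\to0$.

\subsection{Scaled BRSGD for TR decomposition}

TR-ScaledBRSGD \cite{ylz} draws a second batch $j'_1,\dots,j'_{m'}$ of size
$m'=m'_n$ from $(q_j)$ and replaces the direction $\g$ in \eqref{eq:step} by
$\g\h^{-1}$, where
\[
 \h=\frac1{mJ_n}\sum_{s=1}^{m'}\frac{\bm a_{j'_s}\bm a_{j'_s}^\T}{q_{j'_s}}
 +\eta\mat I
\]
and $\eta\ge0$ is a fixed damping parameter. As in the analysis in \cite{ylz},
the two batches are independent. We call the method \emph{well defined} if $\h$
is almost surely invertible at every step, which is automatic for $\eta>0$.

\begin{lemma}[Second Moment of the Scaled Direction]\label{lem:scaled}
Let $\alpha^t\to0$ and $\sum_t\alpha^t=\infty$, and let TR-ScaledBRSGD be well
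defined with bounded iterates. Then the expectation of $\|\g\h^{-1}\|^2$, given
the past and the chosen mode, is at most $C$.
\end{lemma}

\begin{theorem}\label{thm:scaled}
Under the hypotheses of Lemma~\ref{lem:scaled}, and with
$\mat P_n^t=\mat A_n^\T\mat A_n+\eta\mat I$ evaluated at $\ten Y^t$,
\[
 \liminf_{t\to\infty}\E\sum_{n=1}^N
 \bigl\|\nabla_nf(\ten Y^t)(\mat P_n^t)^{-1/2}\bigr\|^2=0 .
\]
\end{theorem}

For $\eta=0$, the sum equals $\|(\mat H^t)^{-1/2}\nabla f(\ten Y^t)\|^2$, where
the gradient is vectorized and $\mat H^t$ is block diagonal with blocks
$\mat A_n^\T\mat A_n\otimes\mat I_{I_n}$. We thus recover
\cite[Theorem 3.3]{ylz} without its hypothesis that these blocks are at most
$\mat I$.

\begin{remark}
The argument in \cite{ylz} takes a uniform bound on $\h^{-1}$ for granted. Given
that bound, or given $\eta>0$, Lemma~\ref{lem:scaled} is immediate. The rest of
its proof serves only to avoid this extra assumption for $\eta=0$. That case is
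narrow: since a batch may repeat a single index, the undamped method can be well
defined only if all TR-ranks equal one. For larger ranks, the relevant case of
Theorem~\ref{thm:scaled} is the damped one.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

The convergence of TR-BRSGD follows from one inequality on the sampling
probabilities and one expansion of the squared residual. For the scaled method
the bias of $\h^{-1}$, a phenomenon studied in \cite{niu}, need not be
estimated, because it can only increase the first-order decrease of $f$. As in
\cite{fu,ylz}, boundedness of the iterates remains a hypothesis. We have not
treated adaptive step sizes, or the scaled method with a single batch shared by
$\g$ and $\h$.

\appendix
\section*{Appendix}
\section{Proofs of the lemmas and theorems}

We write $\E_t$ for the expectation at step $t$, given the past and the chosen
mode $n$. Each step has finitely many outcomes, so all expectations are finite
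sums.

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

The $w_j$ are bounded. This settles (F), and also (O), where
$w_j^2\le(\sum_iw_i)^2q_j$. Under (E) and (L) we have
$\|\mat G_k(i)\|^2\le I_kB^2p_k(i)$: for (E) by definition, and for (L) by
taking the $i$-th row of $\mat G_{k(2)}=\mat Q_k(\mat Q_k^\T\mat G_{k(2)})$.
Hence $w_j^2\le\|\bm r_j\|^2\prod_{k\ne n}\|\mat G_k(i_k)\|^2\le Cq_j$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The matrix $\g$ is an average of copies of $\bm r_j\bm a_j^\T/(J_nq_j)$ with $j$
drawn from $(q_j)$, and by Lemma~\ref{lem:sample}, $q_j=0$ only if
$\bm r_j\bm a_j^\T=0$. So \eqref{eq:grad}, the convexity of $\|\cdot\|^2$ and
the same lemma give
\begin{equation}\label{eq:moments}
 \E_t\,\g=\frac{\nabla_nf}{J_n},\qquad
 \E_t\|\g\|^2\le\sum_{q_j>0}\frac{w_j^2}{J_n^2q_j}\le C .
\end{equation}
The step turns the residual $\mat R_n$ into $\mat R_n-\alpha^t\g\mat A_n^\T$.
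Expanding its squared norm yields
\begin{equation}\label{eq:identity}
 f(\ten Y^{t+1})=f(\ten Y^t)-\alpha^t\langle\nabla_nf,\g\rangle
 +\tfrac12(\alpha^t)^2\|\g\mat A_n^\T\|^2 .
\end{equation}
Since $n$ is uniform and $\mat A_n$ is bounded, taking expectations gives
\begin{equation}\label{eq:drift}
 \E f(\ten Y^{t+1})\le\E f(\ten Y^t)-\alpha^t(cu_t-C\alpha^t),
 \qquad u_t=\E\|\nabla f(\ten Y^t)\|^2 .
\end{equation}
If $\liminf_tu_t>0$, then $cu_t-C\alpha^t$ eventually exceeds a positive
constant, because $\alpha^t\to0$. As $\sum_t\alpha^t=\infty$, this forces
$\E f(\ten Y^t)\to-\infty$, contradicting $f\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:scaled}}

If $\h^{-1}$ is uniformly bounded, in particular if $\eta>0$, the claim follows
from \eqref{eq:moments}.

Now let $\eta=0$. Call a state \emph{reachable} if it occurs with positive
probability at some step. Fix such a state, a mode $n$, and an index $j$ with
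$q_j>0$. With positive probability both batches consist of $j$ alone, and then
$\h$ is a multiple of $\bm a_j\bm a_j^\T$. As $\h$ is invertible,
$R_nR_{n+1}=1$ and $\bm a_j=a_j$ is a nonzero scalar. In particular, all
TR-ranks equal one.

This draw has $\g\h^{-1}=(m/m')\bm r_j/a_j$, so it multiplies $\bm r_j$ by
$1-\alpha^tm/m'$ and leaves $a_j$ unchanged. It can be repeated with positive
probability as long as $\bm r_j\ne0$. By the step size conditions, repetition
drives $\bm r_j$ to zero, and hence $\mat G_{n(2)}$ to $\bm x_j/a_j$, through
reachable states. Therefore, at the state we fixed,
\begin{equation}\label{eq:freeze}
 \|\bm x_j\|\le B|a_j|,\qquad\text{and so}\qquad w_j\le2Ba_j^2 .
\end{equation}
For arbitrary batches we have
\[
 \|\g\h^{-1}\|\le\frac m{m'}\max_{q_i,q_j>0}\frac{w_j/q_j}{a_i^2/q_i}.
\]
Under (O), $w_j/q_j$ does not depend on $j$. Under (E) and (L), $a_j^2/q_j$ does
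not depend on $j$. In these cases the maximum is at most $2B$ by
\eqref{eq:freeze}.

Under (F), it suffices by \eqref{eq:freeze} to bound the ratios $|a_j/a_i|$. If
$\ten X=0$, every step multiplies a core by a scalar, so the ratios keep their
initial values. If $\ten X\ne0$, every mode has a nonzero fiber. Then
$\|\bm x_j\|\le B|a_j|\le B\prod_{k\ne n}\|\ten G_k\|$ shows that all core norms
are bounded away from zero on reachable states. The limits $\bm x_j/a_j$ above
are therefore nonzero. Thus no fiber vanishes, and
$\|\bm x_j\|/B\le|a_j|\le B^{N-1}$ bounds the ratios. \qed

\subsection{Proof of Theorem~\ref{thm:scaled}}

Put $\mat Z=\nabla_nf(\ten Y^t)$ and $\mat P=\mat P_n^t$. The definition of $\h$
gives $0\prec\E_t\h\preceq\kappa\mat P$ with
$\kappa=\max\{1,\max_nm'_n/m_n\}$. For $\mat V=\mat Z\mat P^{-1}/\kappa$,
expanding $\|\mat Z\h^{-1/2}-\mat V\h^{1/2}\|^2\ge0$ yields
\[
 \E_t\langle\mat Z,\mat Z\h^{-1}\rangle
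 \ge2\langle\mat Z,\mat V\rangle-\langle\mat V,\mat V\,\E_t\h\rangle
 \ge\kappa^{-1}\|\mat Z\mat P^{-1/2}\|^2 .
\]
By \eqref{eq:moments} and the independence of the batches, the left side equals
$J_n\E_t\langle\mat Z,\g\h^{-1}\rangle$. Identity \eqref{eq:identity} holds with
$\g\h^{-1}$ in place of $\g$, and Lemma~\ref{lem:scaled} bounds the expectation
of its last term by $C(\alpha^t)^2$. So the inequality in \eqref{eq:drift} holds
with $u_t=\E\sum_n\|\nabla_nf(\ten Y^t)(\mat P_n^t)^{-1/2}\|^2$, and the last
two sentences of \ref{app:main} give $\liminf_tu_t=0$. \qed

\end{document}
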